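\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}

\title{General harm-averse agents learn two-world counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual harm compares what an agent brings about with what a default policy would have brought about. Experiments do not determine it in general, which raises the question of how much an agent must know to avoid it. We answer this for a finite environment played in independent rounds, when the agent must handle all tasks with history-dependent utilities in $[0,1]$ and default policies that may react to outcomes. Let $\lambda$ be the weight on harm. Suppose the agent cannot distinguish between experimentally equivalent causal models that give $K$ different systems of pairwise distributions for the potential outcomes. We show that its minimax regret is exactly $\lambda(K-1)/(2K+\lambda(K-1))$, however close the models are. We then show that any agent whose regret stays a fixed margin below $\lambda/(\lambda+4)$ has learned these pairwise distributions. If the bound holds on tasks that depart from the default in at most $n$ rounds, they can be recovered from the agent's choices with error $O(n^{-1/2})$. The threshold is optimal, and so is the rate for every positive regret bound. Reactive defaults are essential to these results. If the default is a fixed sequence of actions, and the outcomes of distinct actions have maximal correlation below one, the difference in harm between experimentally equivalent models obeys a Lipschitz bound that is independent of the horizon.
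\end{abstract}

\section{Introduction}

An algorithm that recommends treatments or manages savings can be judged by how well its users fare. It can also be judged by whether it leaves them worse off than they would otherwise have been. Richens, Beard and Thompson \cite{harm} made the second criterion precise. They define harm as the utility lost relative to a default action, with both outcomes generated by the same exogenous noise, and propose that agents maximize expected utility minus $\lambda$ times expected harm. Evaluating this objective calls for a structural causal model (SCM), and a real agent will have at best an approximate one.

For example, suppose a migraine attack clears within a day with probability $1/2$ if untreated, and with probability $4/5$ if a drug is taken. In one model the drug never prolongs an attack. In a second it prolongs one attack in a million that would have cleared, and relieves one extra attack in a million. No trial can separate the two models, and for a single decision the difference hardly matters. It is less clear what happens over a long course of treatment. Neither the agent nor the user's utility function ever sees both outcomes of the same attack, so there is no obvious way for the discrepancy to accumulate.

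The no-go theorem of \cite[Theorem 4]{harm} concerns objectives that use no counterfactual information at all. Its proof builds environments in which expected utilities are exactly tied, and it does not quantify the loss. It leaves open whether a good approximate model is enough, a possibility those authors raise when discussing limitations. Later work shows that capable agents must have learned the effects of interventions \cite{robust,general,nayebi}, but stops short of counterfactuals. We address three questions.
\begin{description}
\item[Question 1] How much can a small error in a causal model change the harm?
\item[Question 2] What does uncertainty about the model cost a harm-averse agent?
\item[Question 3] What must an agent know if it does not pay this cost?
\end{description}

Section \ref{sec:prelim} describes our setting: a finite environment played in independent rounds, with tasks that specify a bounded, history-dependent utility and a possibly reactive default policy. In section \ref{sec:amp} we show that such tasks can enlarge any error in a two-world probability until it spans almost the whole range of harms allowed by experiments. In section \ref{sec:price} we compute the exact worst-case cost of uncertainty between experimentally equivalent models. It depends on the number of candidates and not on the distances between them. In section \ref{sec:learn} we recover every two-world distribution from any agent whose regret is below a sharp constant threshold. In section \ref{sec:fixed} we prove that errors do not accumulate when the default is a fixed sequence of actions and distinct actions are imperfectly correlated. Section \ref{sec:ill} returns to the example.

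\section{Preliminaries}\label{sec:prelim}

\subsection{Structural causal models}

Fix a finite set of actions $\mathcal A$ with $|\mathcal A|\ge2$ and a finite set of outcomes $\mathcal Y$. An SCM $\M$ consists of a noise variable $E$ and a mechanism $f$, and defines the potential outcomes $Y_a=f(a,E)$ \cite{pearl}. An action may be an intervention on a larger causal model, with the outcome recording all observed variables. It may also be a deterministic policy for one episode of a finite Markov decision process, with the outcome recording the trajectory.

\begin{dfn}[Twin distribution]
The twin distribution of $\M$ is the array $Q^\M$ of two-world probabilities
\[
Q^\M_{ab}(y,y')=P(Y_a=y,\;Y_b=y';\M),\qquad a,b\in\mathcal A,\quad y,y'\in\mathcal Y .
\]
We write $d(\M,\M')=\|Q^\M-Q^{\M'}\|_\infty$. Two SCMs are factually equivalent if each $Y_a$ has the same distribution in both.
\end{dfn}

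The set $\mathcal Q$ of all twin distributions is a linear image of the simplex of distributions on $\mathcal Y^{\mathcal A}$, so it is compact and convex. The probabilities of necessity and sufficiency of an unconfounded action \cite{tian} are functions of $Q^\M$.

\subsection{Tasks, harm and regret}

The environment is played for $T$ rounds, with an independent copy of $E$ in each. A policy chooses each action as a function of the earlier outcomes. After the last round a lottery $W=(W_1,W_2)$ is drawn uniformly from $(0,1)^2$, independently of everything else.

\begin{dfn}[Task]
A task consists of a horizon $T$, a default policy $\pi_0$, alternative policies $\pi_1,\dots,\pi_J$, and a measurable utility $U(j,y_{1:T},w)\in[0,1]$. We write $U_j$ for the utility obtained by following $\pi_j$, with all policies run on the same noise and lottery. The depth of the task is the largest number of rounds in which any one $\pi_j$ can act differently from $\pi_0$ when the two are run on the same noise.
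\end{dfn}

A task is a decision problem of the kind studied in \cite{harm}, in which the action is the choice of $j$. The expected harm and the expected harm-penalized utility (HPU) of that choice are
\begin{equation}
h_j(\M)=\E\,(U_0-U_j)_+,\qquad V_j(\M)=\E\,U_j-\lambda h_j(\M),
\end{equation}
where $x_+=\max\{x,0\}$. The harm aversion $\lambda>0$ is fixed throughout.

\begin{dfn}[Agent and regret]
An agent assigns to each task a distribution $p$ on $\{0,\dots,J\}$. Its regret on that task in $\M$ is $\max_jV_j(\M)-\sum_jp_jV_j(\M)$.
\end{dfn}

We assume nothing about how the agent is built or trained. Always following the default causes no harm and has regret at most $1$.

When $\pi_j$ plays $a$ and $\pi_0$ plays $b$, the pair of outcomes has conditional law $Q^\M_{ab}$ given both histories. Multiplying these transition probabilities shows that
\begin{equation}\label{eq:poly}
h_j(\M)\text{ and }V_j(\M)\text{ are polynomials in }Q^\M .
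\end{equation}
Knowing the twin distribution is therefore sufficient for zero regret.

\subsection{Bounds on harm}

Let $U_j$ have distribution $\mu_j$ and quantile function $F_j^{-1}$. Over all couplings of $\mu_0$ and $\mu_j$, the smallest and largest values of $\E(U_0-U_j)_+$ are \cite{css}
\begin{equation}\label{eq:bounds}
L_j=\int_0^1\big(F_0^{-1}(w)-F_j^{-1}(w)\big)_+dw,\qquad
H_j=\int_0^1\big(F_0^{-1}(w)-F_j^{-1}(1-w)\big)_+dw .
\end{equation}
For binary utilities with means $q_0$ and $q_j$, these are the bounds of Tian and Pearl \cite{tian}, $L_j=(q_0-q_j)_+$ and $H_j=\min\{q_0,1-q_j\}$.

\section{Amplifying counterfactual error}\label{sec:amp}

Our first result says that \eqref{eq:poly} and \eqref{eq:bounds} are, up to approximation, the only constraints on how harm depends on the model.

\begin{theorem}[Universality]\label{thm:univ}
Let $\mu_0,\dots,\mu_J$ be distributions on $[0,1]$, let $g_j:\mathcal Q\to[L_j,H_j]$ be continuous for $j=1,\dots,J$, and let $\eta>0$. There is a task such that, in every SCM $\M$, each $U_j$ has distribution exactly $\mu_j$ and
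\[
|h_j(\M)-g_j(Q^\M)|\le\eta,\qquad j=1,\dots,J .
\]
{\normalfont(Proof: see Appendix \ref{app:univ}.)}
\end{theorem}

The construction rests on the fact that the same action gives the same outcome in both worlds.

\begin{dfn}[Probe and relay]
A probe consists of actions $a\ne b$ and functions $\alpha,\beta:\mathcal Y\to\{0,1\}$. Its bit is $\omega=\alpha(Y_a)\oplus\beta(Y_b)$, where $\oplus$ is addition modulo $2$, and its mean is $m_{ab}(\alpha,\beta)=P(\omega=1)$. To relay a bit $x$, a policy plays $a$ and records $r=\alpha(Y_a)$ if $x=0$, and plays $b$ and records $r=\beta(Y_b)$ if $x=1$.
\end{dfn}

In both cases $r=\alpha(Y_a)\oplus x\omega$. So if the factual world relays $x$ and the default world relays $\bar x$ in the same round, their records satisfy
\begin{equation}\label{eq:relay}
r\oplus\bar r=(x\oplus\bar x)\,\omega .
\end{equation}
The bit $\omega$ is in general observed in neither world, but it acts on the \emph{difference} between them. Appendix \ref{app:sim} uses this to store the state of a computation in that difference. The two worlds can then jointly run any statistical test on independent probe bits. Each world's utility has a fixed distribution, and the verdict of the test decides whether the two utilities move together or in opposition. Such tests reach the whole twin distribution, because for $a\neq b$
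\begin{equation}\label{eq:cell}
\begin{split}
Q_{ab}(y,y')&=\tfrac12\big[m_{ab}(1_y,0)+m_{ab}(0,1_{y'})-m_{ab}(1_y,1_{y'})\big],\\
Q_{aa}(y,y')&=1[y=y']\;m_{ab}(1_y,0),
\end{split}
\end{equation}
where $1_y$ is the indicator of $y$.

Separating two models in this way does not require a very large task.

\begin{theorem}[Small tasks suffice]\label{thm:small}
For each $\eta\in(0,1/2)$ there is a constant $C$ with the following property. If $0<\varepsilon\le1/2$ and $d(\M,\M')\ge\varepsilon$, there is a task with one alternative and horizon at most $\varepsilon^{-C}$ in which $U_0$ and $U_1$ are fair bits in every SCM, and
\[
h_1(\M)\le\eta,\qquad h_1(\M')\ge\tfrac12-\eta .
\]
Both policies are run by one time-dependent automaton with at most $\varepsilon^{-C}$ states, from different initial states. The utility depends only on the final state and a fair coin. {\normalfont(Proof: see Appendix \ref{app:small}.)}
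\end{theorem}

The bounds \eqref{eq:bounds} for two fair bits are $0$ and $1/2$. The answer to Question 1 is therefore that any error in the twin distribution can move the harm almost from one bound to the other, in a tabular problem of polynomial size.

\section{Model uncertainty in decision making}\label{sec:price}

Consider first an agent that treats its approximate model as correct.

\begin{corollary}\label{cor:plug}
Suppose $Q^{\M'}\ne Q^\M$. For an agent that maximizes the HPU computed in $\M'$, the supremum over tasks of its regret in $\M$ is at least $\lambda/2$. An agent that maximizes expected utility in $\M$ and ignores harm has regret at most $\lambda/2$. {\normalfont(Proof: see Appendix \ref{app:price}.)}
\end{corollary}

A more careful agent would keep a set $\mathcal K$ of candidate models and hedge between them, by randomizing or by falling back on the default. The best guarantee available to it is
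\[
R(\mathcal K)=\inf_{\text{agents}}\ \sup_{\text{tasks}}\ \sup_{\M\in\mathcal K}\ \text{regret}.
\]
We can compute this exactly (Question 2).

\begin{theorem}[The cost of model uncertainty]\label{thm:price}
Let $\mathcal K$ be a nonempty set of factually equivalent SCMs with exactly $K$ distinct twin distributions. Then
\[
R(\mathcal K)=\frac{\lambda(K-1)}{2K+\lambda(K-1)}\quad\text{if $K$ is finite},\qquad
R(\mathcal K)=\frac{\lambda}{\lambda+2}\quad\text{if $K$ is infinite}.
\]
The infimum over agents is attained. {\normalfont(Proof: see Appendix \ref{app:price}.)}
\end{theorem}

Suppose experiments do not determine the twin distribution of $\M$. By convexity, every neighbourhood of $\M$ then contains factually equivalent models with infinitely many twin distributions. Knowing the true model to any positive tolerance thus gives exactly the same worst-case guarantee as knowing only the experimental distributions.

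The case $K=2$ gives a quantitative no-go theorem for distributional shifts. Take \emph{any} shift $\M\to\M'$ that preserves the experimental distributions and changes some two-world probability. An agent trained only on factual data has the same choice probabilities before and after the shift, even if it is retrained. Its worst-case regret over the two environments is at least $\lambda/(\lambda+4)$.

\section{Low regret requires learning the twin distribution}\label{sec:learn}

Write $\delta_*=\lambda/(\lambda+4)$. Theorem \ref{thm:price} shows that an agent cannot stay a fixed margin below $\delta_*$ in two factually equivalent models with different twin distributions. The next result makes this constructive and quantitative (Question 3). It holds for every SCM, with no positivity or genericity assumption.

\begin{theorem}[Recovery]\label{thm:learn}
Let $0<\gamma\le1$ and $n\ge1$. Suppose an agent has regret at most $(1-\gamma)\delta_*$ in $\M$ on all tasks of depth at most $n$. There is an algorithm which, given only $\mathcal A,\mathcal Y,\lambda,\gamma,n$ and the agent's choice probabilities, returns an array $\hat Q$ with
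\[
\|\hat Q-Q^\M\|_\infty\le3\sqrt{\frac{\ln(3/\gamma)}{2n}} .
\]
For each entry it queries $O(\log(n+1))$ tasks, each with two alternatives and horizon $O(n^{3/2}\sqrt{\ln(3/\gamma)})$. {\normalfont(Proof: see Appendix \ref{app:learn}.)}
\end{theorem}

The error tends to zero with depth even though the permitted regret stays constant. The theorem is sharp in three respects.

First, the threshold cannot be raised. By Theorem \ref{thm:price}, for any two factually equivalent models there is a single agent with regret at most $\delta_*$ in both, on every task.

Second, nothing beyond the twin distribution can be recovered in general, by \eqref{eq:poly}. For instance, take three actions with binary outcomes. Let the potential outcomes be independent fair bits in one model, and uniform subject to $Y_1\oplus Y_2\oplus Y_3=0$ in another. The same agents are optimal in both.

Third, the rate $n^{-1/2}$ is optimal for every fixed positive regret bound.

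\begin{proposition}\label{prop:rate}
Let $\M,\M'$ be factually equivalent, with $Q^\M_{ab}(y,y')\ge c>0$ for all $a\ne b$ and all $y,y'$. On every task of depth at most $n$,
\[
|h_j(\M)-h_j(\M')|\le|\mathcal Y|\,d(\M,\M')\sqrt{n/(2c)} .
\]
Consequently, with two actions and two outcomes, a regret bound $\delta>0$ at depth $n$ cannot guarantee recovery with error below $\min\{1/8,\ \delta/(8\lambda\sqrt{2n})\}$. {\normalfont(Proof: see Appendix \ref{app:learn}.)}
\end{proposition}

\section{Fixed defaults prevent amplification}\label{sec:fixed}

One might suspect that these results only reflect the familiar compounding of model error over time. We now show that they depend on the default reacting to outcomes.

For $a\ne b$, let $C^\M_{ab}$ be the operator $\phi\mapsto\E[\phi(Y_b)\mid Y_a]$ from mean-zero functions of $Y_b$ to mean-zero functions of $Y_a$, with their $L^2$ norms. Its operator norm is the maximal correlation of the two potential outcomes.

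\begin{theorem}[Stability at every horizon]\label{thm:fixed}
Let $\M,\M'$ be factually equivalent, and consider a task whose default plays a fixed sequence of actions. Suppose that for every $b$ in this sequence and every $a\ne b$,
\[
\|C^\M_{ab}\|\le\rho,\qquad\|C^{\M'}_{ab}\|\le\rho,\qquad\|C^\M_{ab}-C^{\M'}_{ab}\|\le\varepsilon,
\]
where $\rho<1$. Then for every $j$,
\[
|h_j(\M)-h_j(\M')|\le\frac{\varepsilon}{4(1-\rho)} .
\]
A choice that is optimal in one model has regret at most $\lambda\varepsilon/(2(1-\rho))$ in the other. {\normalfont(Proof: see Appendix \ref{app:fixed}.)}
\end{theorem}

Here the horizon and utility are arbitrary, and the alternatives may be fully adaptive. In \cite{harm} the default is chosen to match the question being asked about harm. Theorems \ref{thm:small} and \ref{thm:fixed} show that this choice also affects how accurate the causal model has to be.

\section{Illustration: A recurring treatment}\label{sec:ill}

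Return to the migraine example, with action $0$ for no treatment and action $1$ for the drug. The probability that $Y_0\ne Y_1$ is $0.3$ in the first model and $0.300002$ in the second. The correlations of $Y_0$ and $Y_1$ are $0.5$ and $0.499995$. Take $\lambda=100$, one of the values used in the dose study of \cite{harm}.

If the default is never to treat, Theorem \ref{thm:fixed} applies with $\rho=1/2$ and $\varepsilon=5\times10^{-6}$. For every regimen of any length and every utility in $[0,1]$, the models agree on the harm to within $2.5\times10^{-6}$. Planning with the wrong one costs at most $5\times10^{-4}$.

If the default may be any protocol that responds to earlier attacks, there is a task on which the models give harms close to $0$ and $1/2$. Planning with the wrong one can cost almost $50$. The best agent that hedges between them has worst-case regret $100/104\approx0.96$, compared with $100/102\approx0.98$ for the best agent that knows only the trial results. An agent with regret at most $0.95$ on all tasks reveals through its choices the exact probability that the drug prolongs an attack.

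\section{Related work}

Richens and Everitt \cite{robust} recover a causal Bayesian network from agents that adapt to interventions. Richens, Abel, Bellot and Everitt \cite{general} recover transition probabilities from goal-conditioned agents, and Nayebi \cite{nayebi} extends this to average regret and partial observability. Nayebi's Corollary 2 points out that the recovered kernel does not identify the joint law of the outcomes of two actions, which is the object recovered here. We borrow from \cite{general,nayebi} the device of asking an agent to bet on whether a count exceeds a threshold. Their counts are read from the factual trajectory, whereas ours appear in neither trajectory.

Harm under an unknown SCM has been studied through bounds and robust decision rules \cite{tian,kallus,benmichael,koch,qi}, and through per-step harm in reinforcement learning \cite{liwushi}. Other work fixes a convenient SCM \cite{oberst} or learns a counterfactual model \cite{kim}. Our results describe how errors in such a model can affect the harm of a whole trajectory.

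Several of our tools come from other fields. Amplification by series and parallel composition is due to Moore and Shannon \cite{moore} and Valiant \cite{valiant}. Computing on parity shares, and feeding the output of one correlated box into the next, appear in the study of nonlocality \cite{vandam,brunner}. Those protocols use nonlocal boxes. A round of an SCM is a local box, and \eqref{eq:relay} only multiplies a shared bit by a fresh random one. Pairs of queries that differ in one position come from private information retrieval \cite{pir}, and restricted multiplication is used to evaluate branching programs in homomorphic secret sharing \cite{bgi}. The sensitivity of two coupled systems to their coupling is known in physics from damage spreading \cite{damage}. The contraction argument for Theorem \ref{thm:fixed} adapts the tensorization of maximal correlation \cite{wits}.

\section{Conclusion}

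For agents that must handle all tasks in a finite environment with independent rounds, we have identified what harm aversion requires. The twin distribution is sufficient for zero regret. It is also necessary for regret a fixed margin below $\lambda/(\lambda+4)$, and proximity between the candidate models does nothing to lower the minimax regret. This gives a precise form to the thesis of \cite{harm} that avoiding harm requires counterfactual knowledge.

These are worst-case results. Our tasks use specially constructed defaults and non-additive utilities, and Theorem \ref{thm:fixed} shows that a natural restriction on the default behaves very differently. We have not treated environments that carry state between rounds. The rate of recovery is sharp in the depth but not in the horizon $T$, for which our bounds leave a gap between $T^{-1/2}$ and $T^{-1/3}$.

\section*{Appendices}
\appendix

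\section{}\label{app:sim}

This appendix proves the simulation lemma behind Theorems \ref{thm:univ}, \ref{thm:price} and \ref{thm:learn}.

A \emph{program} of length $n$ consists of finite state sets $S_0=\{1,\dots,J\},S_1,\dots,S_n$, a probe for each stage $i=1,\dots,n$, transition maps $\tau_i:S_{i-1}\times\{0,1\}\to S_i$, and final weights $\kappa:S_n\to[0,1]$. Its width is $\max_i|S_i|$. Let $\omega_1,\dots,\omega_n$ be independent bits whose means are those of the corresponding probes in $\M$. Starting from $s_0=j$, put $s_i=\tau_i(s_{i-1},\omega_i)$. The \emph{value} of the program from $j$ is $A_j(\M)=\E\,\kappa(s_n)$.

\begin{lemma}[Simulation]\label{lem:sim}
Given a program of length $n$ and width $w$, and distributions $\mu_0,\dots,\mu_J$ on $[0,1]$, there is a task of depth $n$ and horizon at most $nw$ such that in every SCM $\M$, each $U_j$ has distribution $\mu_j$ and
\[
h_j(\M)=L_j+(H_j-L_j)A_j(\M),\qquad j=1,\dots,J .
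\]
\end{lemma}

\begin{proof}
\emph{Policies.} Before stage $i$, each policy holds a vector $z\in\mathbb F_2^{S_{i-1}}$. Write $e_s$ for the standard basis vectors. The default starts with $z=0$, and $\pi_j$ starts with $z=e_j$. After that all policies follow the same rule.

Stage $i$ has one round for each $s\in S_{i-1}$, in a fixed order. In round $(i,s)$ the policy relays the bit $z(s)$ using the $i$th probe, and records $r(s)$. At the end of the stage it replaces $z$ by
\begin{equation}\label{eq:update}
z'=\bigoplus_{s\in S_{i-1}}\Big[\big(z(s)\oplus r(s)\big)\,e_{\tau_i(s,0)}\ \oplus\ r(s)\,e_{\tau_i(s,1)}\Big].
\end{equation}
This rule uses only the policy's own outcomes, and takes at most $nw$ rounds in total.

\emph{Invariant.} Fix $j\ge1$, and mark quantities belonging to the default with a bar. We claim that after stage $i$ we have $z\oplus\bar z=e_{s_i}$, where $(s_i)$ is distributed as the run of the program from $j$. This holds for $i=0$.

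Suppose it holds after stage $i-1$, and let $\omega_i$ be the probe bit of round $(i,s_{i-1})$. The state $s_{i-1}$ depends only on the noise of earlier stages. Conditionally on that noise, $\omega_i$ is therefore a Bernoulli variable with the mean of the $i$th probe. By \eqref{eq:relay}, $r\oplus\bar r=\omega_ie_{s_{i-1}}$. Since \eqref{eq:update} is linear in $(z,r)$,
\[
z'\oplus\bar z'=(1\oplus\omega_i)\,e_{\tau_i(s_{i-1},0)}\oplus\omega_i\,e_{\tau_i(s_{i-1},1)}=e_{\tau_i(s_{i-1},\omega_i)} .
\]
This proves the claim. During stage $i$ the two policies act differently only in round $(i,s_{i-1})$, so the depth is $n$.

\emph{Utility.} For $j=0,\dots,J$, let $z_j$ be the final vector of $\pi_j$, and define
\[
B_j=\bigoplus_{s\in S_n}1[W_2<\kappa(s)]\,z_j(s),\qquad
U_j=\begin{cases}F_j^{-1}(W_1)&\text{if }B_j=0,\\ F_j^{-1}(1-W_1)&\text{if }B_j=1.\end{cases}
\]
This is a function of $j$, the outcomes of $\pi_j$ and the lottery. Both $W_1$ and $1-W_1$ are uniform and independent of $(B_0,\dots,B_J)$. Hence $U_j$ has distribution $\mu_j$. For the same reason, the conditional expectation of $(U_0-U_j)_+$ is $L_j$ when $B_j=B_0$, and $H_j$ otherwise. The invariant gives $B_j\oplus B_0=1[W_2<\kappa(s_n)]$, so $P(B_j\ne B_0)=A_j(\M)$.
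\end{proof}

\noindent\textbf{Remark.} The finite list of policies can be enforced by the utility. Add $\lceil\log_2(J+1)\rceil$ initial rounds in which $\pi_j$ spells out $j$ using two actions, and ignore their outcomes. Give utility $0$ to any action--outcome history that follows no listed policy. An arbitrary policy then earns at most $U_{\hat\jmath}$, where $\hat\jmath$ is the index it spells (take $\hat\jmath=0$ for an invalid code). This index is independent of $(U_0,\dots,U_J)$, and $u-\lambda(U_0-u)_+$ is increasing in $u$. So no policy has a larger HPU than the corresponding mixture of listed policies.

\section{}\label{app:univ}

Here we deduce Theorem \ref{thm:univ} from Lemma \ref{lem:sim}.

\begin{proof}
Write $g_j=L_j+(H_j-L_j)k_j$ with $k_j:\mathcal Q\to[0,1]$ continuous, taking $k_j=0$ if $H_j=L_j$. Extend $k_j$ to all real arrays by composing it with Euclidean projection onto $\mathcal Q$. Since $\mathcal Q$ is compact and convex, the extension is uniformly continuous.

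Consider the program that remembers its initial state $j$, reads each of the finitely many probes in \eqref{eq:cell} $N$ times, and counts the ones for each. Substituting the empirical means into \eqref{eq:cell} gives an array $\hat Q$, which is a function of the final state. Give that state the weight $k_j(\hat Q)$.

Each empirical mean is unbiased and has variance at most $1/(4N)$. By Chebyshev's inequality, $\hat Q\to Q^\M$ in probability as $N\to\infty$, uniformly in $\M$. As $k_j$ is bounded and uniformly continuous, $A_j(\M)=\E\,k_j(\hat Q)\to k_j(Q^\M)$ uniformly in $\M$. Choose $N$ so that the error is at most $\eta$ for every $j$, and apply Lemma \ref{lem:sim}, using $H_j-L_j\le1$.
\end{proof}

\section{}\label{app:small}

For Theorem \ref{thm:small} we compose relays recursively, which uses less memory than Lemma \ref{lem:sim}.

\begin{proof}
By \eqref{eq:cell}, some probe has means in $\M$ and $\M'$ that differ by at least $2\varepsilon/3$. Replacing $\alpha$ by $\alpha\oplus1$ if necessary, we may assume that the mean is smaller in $\M$.

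A \emph{gadget} takes an input bit, plays a fixed number of rounds and returns an output bit, in such a way that \eqref{eq:relay} holds for some bit $\omega$ depending only on the noise in those rounds. Its mean is $P(\omega=1)$. A relay is a gadget with one round and one bit of memory. There are two ways to build new gadgets from a gadget of mean $m$.
\begin{itemize}
\item Feed its output into a second copy. Applying \eqref{eq:relay} twice shows that this is a gadget with bit $\omega_1\omega_2$ and mean $m^2$. It needs no extra memory.
\item Store the input $x$, run the gadget, and return $x\oplus r$. This is a gadget with bit $1\oplus\omega$ and mean $1-m$. It needs one extra bit of memory.
\end{itemize}
We can therefore apply either $m\mapsto m^2$ or $m\mapsto1-(1-m)^2$, doubling the number of rounds and adding at most two bits.

Let $u<v$ be the current means in $\M$ and $\M'$, and put $g=v-u$ and $\sigma=u+v-1$. Apply the first map if $\sigma\ge0$, and the second otherwise. The new gap is $g(1+|\sigma|)$. If $0\le\sigma\le(1-g^2)/5$, the new value of $\sigma$ is
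\[
\sigma+\tfrac12\sigma^2-\tfrac12(1-g^2)\le-\tfrac15(1-g^2).
\]
The case $\sigma<0$ is symmetric under $(u,v)\mapsto(1-v,1-u)$. Two consecutive steps thus multiply the gap by at least $1+(1-g^2)/5$, which is at least $1+\eta/5$ while $g\le1-\eta$. After $D=O(\eta^{-1}\log(1/\varepsilon))$ steps we have $g\ge1-\eta$, and hence $u\le\eta$ and $v\ge1-\eta$.

The final gadget has $2^D$ rounds and at most $2^{2D+1}$ memory states. Both numbers are at most $\varepsilon^{-C}$ for a suitable $C=C(\eta)$. Let $\pi_0$ and $\pi_1$ run it on inputs $0$ and $1$, and let the utility be the output bit plus $1[W_1<1/2]$ modulo $2$. Each utility is a fair bit. The two differ exactly when $\omega=1$, and in that case $U_0>U_1$ with conditional probability $1/2$. So $h_1(\M)=u/2$ and $h_1(\M')=v/2$.
\end{proof}

\section{}\label{app:price}

This appendix contains the proofs for section \ref{sec:price}. Put $\Delta_j=\E U_j-\E U_0$, and call $V_j-V_0=\Delta_j-\lambda h_j$ the \emph{gain} of $j$. In every task and model,
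\begin{equation}\label{eq:half}
\Delta_j+2h_j=\E|U_j-U_0|\le1 .
\end{equation}
We will repeatedly use binary utilities with
\begin{equation}\label{eq:bern}
\mu_0=\mathrm{Bernoulli}(q),\qquad\mu_j=\mathrm{Bernoulli}(1-q)\quad(j\ge1),\qquad0<q\le\tfrac12 .
\end{equation}
For these, $\Delta_j=1-2q$, $L_j=0$ and $H_j=q$. Any values in $[0,q]$ prescribed at finitely many distinct points of $\mathcal Q$ extend to a continuous function $\mathcal Q\to[0,q]$, so Theorem \ref{thm:univ} realizes them as harms up to any $\eta>0$.

\begin{proof}[Proof of Corollary \ref{cor:plug}]
Take $q<1/2$ and $\lambda\eta<1-2q$. Choose a task with one alternative such that $h_1(\M')\le\eta$ and $h_1(\M)\ge q-\eta$. The alternative has positive gain in $\M'$, so the first agent selects it. Its regret in $\M$ is at least $\lambda(q-\eta)-(1-2q)$, which tends to $\lambda/2$ as $q\to1/2$.

If $j$ maximizes expected utility then $\Delta_j\ge0$, so $h_j\le1/2$ by \eqref{eq:half}. Every gain is at most $\Delta_j$, so the regret of $j$ is at most $\lambda h_j\le\lambda/2$.
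\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
By \eqref{eq:poly} we may keep one model for each twin distribution. Suppose first that $K$ is finite, with models $\M_1,\dots,\M_K$, and put $\ell=\lambda(1-1/K)$. The claimed value is $\ell/(2+\ell)$.

\emph{Lower bound.} Use \eqref{eq:bern} with $q=1/(2+\ell)$, so that $1-2q=\ell q=\ell/(2+\ell)$. Theorem \ref{thm:univ} gives a task with $K$ alternatives in which $h_k(\M_k)\le\eta$, and $h_j(\M_k)\ge q-\eta$ for every other alternative $j$. In each model the best gain is at least $1-2q-\lambda\eta$.

Draw the model uniformly at random. The default has gain $0$, and each alternative has average gain at most
\[
1-2q-\ell(q-\eta)=\ell\eta\le\lambda\eta .
\]
Every agent therefore has average regret at least $1-2q-2\lambda\eta$. Letting $\eta\to0$ gives $R(\mathcal K)\ge\ell/(2+\ell)$.

\emph{Upper bound.} Fix any task and any prior $w$ on the $K$ models. Let $R_w\ge0$ be the smallest average regret of a choice $j$. By the minimax theorem for finite games, it suffices to show that $R_w\le\ell/(2+\ell)$.

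Let $j(k)$ be optimal in $\M_k$, and write its gain there as $1-c_k$, with $c_k\in[0,1]$. Put $\bar c=\sum_kw_kc_k$. The optimal gains average to $1-\bar c$, so choosing the default gives
\begin{equation}\label{eq:default}
R_w\le1-\bar c .
\end{equation}
Factual equivalence implies that $\Delta_{j(k)}$ is the same in all the models, and it is at least $1-c_k$. By \eqref{eq:half}, $j(k)$ has harm at most $c_k/2$ in every model. Its gain is thus $1-c_k$ in $\M_k$, and at least $1-c_k-\lambda c_k/2$ in the others. Choosing $j(k)$ gives
\[
R_w+\bar c\le c_k\Big(1+\frac\lambda2(1-w_k)\Big).
\]
Divide by the bracket, multiply by $w_k$ and sum over $k$. With $\psi(x)=x/(1+\frac\lambda2(1-x))$, which is convex on $[0,1]$, we obtain
\[
\bar c\ \ge\ (R_w+\bar c)\sum_k\psi(w_k)\ \ge\ (R_w+\bar c)\,K\psi(1/K)\ =\ \frac{R_w+\bar c}{1+\ell/2}.
\]
Hence $R_w\le\ell\bar c/2$. Combining this with \eqref{eq:default} gives $R_w\le\ell(1-R_w)/2$, that is, $R_w\le\ell/(2+\ell)$. The agent that plays a minimax strategy on each task attains the bound.

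\emph{Infinite $K$.} Applying the lower bound to arbitrarily large finite subsets gives $R(\mathcal K)\ge\lambda/(\lambda+2)$. For the upper bound, fix a task. For each $\M\in\mathcal K$, the distributions $p$ with regret at most $\lambda/(\lambda+2)$ in $\M$ form a closed subset of the simplex. By the finite case, any finitely many of these sets intersect. By compactness they have a common point, which the agent plays.
\end{proof}

\section{}\label{app:learn}

We now give the recovery algorithm and the matching lower bound.

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Put $\varepsilon=\sqrt{\ln(3/\gamma)/(2n)}$. By \eqref{eq:cell}, it suffices to estimate the mean $m$ of any probe to within $2\varepsilon$.

\emph{A threshold test.} Fix $k\in\{0,\dots,n\}$. Read $n$ probe bits, and let $N_i$ be the number of ones among the first $i$. As soon as $N_i-ik/n\ge n\varepsilon$, enter an absorbing state \emph{high}. As soon as $N_i-ik/n\le-n\varepsilon$, enter an absorbing state \emph{low}. If neither happens, answer high if $N_n\ge k$ and low otherwise. This test needs at most $2n\varepsilon+3$ states at each stage. Let $r_k$ be the probability that it answers high.

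If $m\ge k/n+\varepsilon$, a low answer implies that $N_i-im\le-n\varepsilon$ for some $i\le n$. The maximal form of Hoeffding's inequality \cite{hoeffding} bounds the probability of this event by $e^{-2n\varepsilon^2}=\gamma/3$. The other direction is symmetric, so
\begin{equation}\label{eq:test}
\begin{split}
m\ge k/n+\varepsilon&\ \Longrightarrow\ 2r_k-1>1-\gamma,\\
m\le k/n-\varepsilon&\ \Longrightarrow\ 2r_k-1<-(1-\gamma).
\end{split}
\end{equation}

\emph{The task.} Form a program from two disjoint copies of the test. The copy starting at $1$ gives weight $1$ to low and $0$ to high, and the copy starting at $2$ does the reverse. Apply Lemma \ref{lem:sim} with the utilities \eqref{eq:bern} and $q=2/(\lambda+4)$. The resulting task has depth $n$ and horizon at most $2n(2n\varepsilon+3)$, and its definition does not involve $\M$.

Its harms are $h_1=q(1-r_k)$ and $h_2=qr_k$. Since $1-2q=\delta_*$ and $\lambda q=2\delta_*$, the gains of choices $0,1,2$ are
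\[
0,\qquad\delta_*(2r_k-1),\qquad-\delta_*(2r_k-1).
\]
Let $t_k=p_1-p_2$, where $p$ is the agent's distribution on this task. Its regret is
\[
\delta_*\big(|2r_k-1|-t_k(2r_k-1)\big).
\]
The regret bound and \eqref{eq:test} force $t_k>0$ if $m\ge k/n+\varepsilon$, and $t_k<0$ if $m\le k/n-\varepsilon$.

\emph{The estimate.} Set $t_{-1}=1$ and $t_{n+1}=-1$. Bisect, keeping a left endpoint with $t>0$ and a right endpoint with $t\le0$. After $O(\log(n+1))$ queries this finds $k\in\{-1,\dots,n\}$ with $t_k>0\ge t_{k+1}$. No monotonicity of $t$ is needed. It follows that
\[
k/n-\varepsilon<m<(k+1)/n+\varepsilon,
\]
where the cases $k=-1$ and $k=n$ use $m\in[0,1]$. So $\hat m=(k+\frac12)/n$ has error at most $\varepsilon+1/(2n)\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $P$ and $P'$ be the joint laws of the lottery and the outcome sequences of $\pi_j$ and $\pi_0$, in $\M$ and $\M'$ respectively. Expand $\mathrm{KL}(P'\|P)$ by the chain rule. A round in which the actions agree contributes $0$, by factual equivalence. A round with actions $a\ne b$ contributes
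\[
\mathrm{KL}\big(Q^{\M'}_{ab}\,\|\,Q^\M_{ab}\big)\le\sum_{y,y'}\frac{\big(Q^{\M'}_{ab}(y,y')-Q^\M_{ab}(y,y')\big)^2}{Q^\M_{ab}(y,y')}\le\frac{|\mathcal Y|^2d(\M,\M')^2}{c}.
\]
There are at most $n$ such rounds along any history. Since $(U_0-U_j)_+\in[0,1]$, Pinsker's inequality gives the first claim.

For the second, let the two potential outcomes be independent fair bits in $\M$, so that $c=1/4$. Put $\varepsilon=\min\{1/4,\ \delta/(4\lambda\sqrt{2n})\}$. Obtain $\M'$ by adding $\varepsilon$ to the two cells where the bits differ and subtracting it from the other two. The models have the same expected utilities, and their harms differ by at most $2\varepsilon\sqrt{2n}$. An agent that is optimal in $\M$ therefore has regret at most $4\lambda\varepsilon\sqrt{2n}\le\delta$ in $\M'$. Since $d(\M,\M')=\varepsilon$, any estimate computed from this agent has error at least $\varepsilon/2$ in one of the two models.
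\end{proof}

\section{}\label{app:fixed}

We prove Theorem \ref{thm:fixed} by extending the line segment between the two models into the complex plane.

\begin{proof}
We may assume $\varepsilon>0$. Let $b_1,\dots,b_T$ be the default actions, and let $P_a$ be the common distribution of $Y_a$ in the two models. Write $Y_{1:T}$ and $\bar Y_{1:T}$ for the outcome sequences of $\pi_j$ and $\pi_0$. Each has the same law in both models. Since
\[
(U_0-U_j)_+=\int_0^1 1[U_j\le x]\,1[U_0>x]\,dx,
\]
we may fix $x$ and condition on the lottery. It then suffices to show, for all $u,v:\mathcal Y^T\to\{0,1\}$, that the covariance of $u(Y_{1:T})$ and $v(\bar Y_{1:T})$ differs between the models by at most $\varepsilon/(4(1-\rho))$.

Let $K^\M_{ab}:L^2(P_b)\to L^2(P_a)$ be the conditional expectation operator on complex-valued functions. For $z\in\mathbb C$ put
\[
K_{ab}(z)=(1-z)K^\M_{ab}+zK^{\M'}_{ab}.
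\]
This is the identity if $a=b$. Otherwise it fixes constants, and acts as $(1-z)C^\M_{ab}+zC^{\M'}_{ab}$ between the mean-zero subspaces. For $b$ in the default sequence, the latter operator has norm at most $\rho$ when $z\in[0,1]$. Hence $\|K_{ab}(z)\|\le1$ whenever $z$ lies within distance $r=(1-\rho)/\varepsilon$ of $[0,1]$.

Fix such a $z$. Starting from $v_0=v-\E v(\bar Y_{1:T})$, replace the default outcomes by factual ones, one round at a time:
\[
v_t(y_{1:t},\bar y_{t+1:T})=\Big[K_{a_tb_t}(z)\,v_{t-1}(y_{1:t-1},\,\cdot\,,\bar y_{t+1:T})\Big](y_t),\qquad a_t=\pi_j(y_{1:t-1}).
\]
Let $\nu_t$ be the product of the law of $Y_{1:t}$ with $P_{b_{t+1}}\times\dots\times P_{b_T}$. Applying the contraction bound for each fixed $y_{1:t-1}$ and $\bar y_{t+1:T}$, and then averaging, gives $\|v_t\|_{L^2(\nu_t)}\le\|v_{t-1}\|_{L^2(\nu_{t-1})}$. This step uses the fact that the default actions are fixed. It follows that $\|v_T\|\le\|v_0\|\le1/2$. By the Cauchy--Schwarz inequality, the polynomial
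\[
G(z)=\E\big[(u(Y_{1:T})-\E u(Y_{1:T}))\,v_T(Y_{1:T})\big]
\]
satisfies $|G(z)|\le1/4$ within distance $r$ of $[0,1]$. Cauchy's estimate gives $|G'|\le1/(4r)$ on $[0,1]$, and so $|G(1)-G(0)|\le\varepsilon/(4(1-\rho))$.

It remains to identify the endpoints. A sequence $y_{1:T}$ determines the actions $a_t$, and the event $Y_{1:T}=y_{1:T}$ is the product event $\bigcap_t\{f(a_t,E_t)=y_t\}$. Conditionally on it, the default outcomes $f(b_t,E_t)$ are independent, and the $t$th has the law of $Y_{b_t}$ given $Y_{a_t}=y_t$. At $z=0$ we therefore have $v_T=\E[v_0(\bar Y_{1:T})\mid Y_{1:T}]$ in $\M$, and at $z=1$ the same holds in $\M'$. Thus $G(0)$ and $G(1)$ are the two covariances, which proves the bound on harm.

Expected utilities agree in the two models, so each $V_j$ changes by at most $\lambda\varepsilon/(4(1-\rho))$. The regret of a choice that is optimal in the other model is at most twice this amount.
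\end{proof}

\end{document}
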